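# How Large Must a Transformer Be to Learn Causal Structures In-Context? Tight Two-Layer Bounds and the Benefit of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can infer a hidden dependency tree from demonstrations in its prompt. Wei, Chen, He and Yang (2026) explained this with a two-layer network that implements Bayesian Model Averaging (BMA) using one attention head per demonstration. We determine how large a two-layer network must be, and show that deeper networks can be much smaller. Consider $L$ demonstrations of length $H$. (1) At depth two, the size needed to implement BMA is $\min\{L,H\}$ up to logarithmic factors, for every positive kernel with distinct rows. (2) The obstruction persists on average. If the kernel has strength $\theta$, two layers need size $\tilde\Omega(\min\{H,\theta^{-2}\})$ to gain any fixed fraction of the available predictive information, however large $L$ is. (3) For a designated target, three attention-only layers of constant size implement BMA exactly. For all targets together, four layers of size $\tilde O(\sqrt H)$ approach the Bayes risk for every $L$, and constant size suffices once $L\gtrsim H\theta^{-2}\log H$. We also find the sharp sample threshold for parent recovery and extend two constructions to unknown kernels.

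## 1 Introduction

In-context learning often requires a model to discover which earlier token governs the next one. Wei et al. (2026) isolate this problem with sequences generated along a random tree that is redrawn for each prompt. Their main result, Theorem 1, constructs a two-layer transformer whose final attention weights are the posterior over parents. It also shows that the prediction becomes correct as the number $L$ of demonstrations tends to infinity.

**The Size Gap.** That construction has $L$ first-layer heads and width proportional to $L$. Its consistency statement therefore concerns networks of unbounded size, and comes with no rate. It leaves open whether this growth is forced by the task, by the depth, or only by the construction. We ask:

*What size does in-context causal structure learning require at a given depth?* $\qquad(\star)$

**Our Approach.** For upper bounds, we spread the likelihood computation over the positions of the prompt. For lower bounds, we use the causal mask. The first-layer states of the demonstrations do not depend on the test sequence, so a two-layer network must compress that sequence before it has learned much about the parent. An information inequality on the random tree quantifies the loss.

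**Main Contributions.** Size bounds both the width and the total head dimension of a layer. The alphabet is fixed.

| Result | Depth | Size | Targets | Guarantee |
|---|---|---|---|---|
| Wei et al. (2026) | 2 | $O(L)$ | all | BMA |
| Theorem 1(a) | 2 | $O(\min\{L,H\})$ | all | BMA |
| Theorem 2 | 2 | $\tilde\Omega(\min\{L,H\})$ | last | needed to approximate BMA |
| Theorem 4 | 2 | $\tilde\Omega(\min\{H,\theta^{-2}\})$ | last | needed for nontrivial risk, for every $L$ |
| Theorem 1(b) | 3 | $O(1)$ | any one | BMA, attention-only |
| Theorem 1(c) | 4 | $O(\sqrt H)$ | all | BMA on all but $O(\sqrt H)$ demonstrations |
| Theorem 5(a) | 4 | $\tilde O(\sqrt H)$ | all | near-Bayes risk for every $L$ |
| Theorem 5(b) | 4 | $O(m)$ | all | small risk from $\tilde O((1+H/m^2)\theta^{-2})$ demonstrations |

In addition, Theorem 3 replaces consistency by an exponential rate and a sharp threshold. Earlier work is discussed in Appendix A, and full proofs are in Appendix C.

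## 2 Preliminary

### 2.1 Task Setup

We use the task of Wei et al. (2026). Symbols in $[d]$ are identified with one-hot vectors, and $H\ge4$. The tree $\mathcal G$ has independent parents $\mathrm{pa}(h)\sim\mathrm{Unif}[h-1]$. Given $\mathcal G$, the rows $x^1,\dots,x^{L+1}\in[d]^H$ are independent, with $x_1^l\sim\mu$ and $x^l_h\sim\pi(\cdot\mid x^l_{\mathrm{pa}(h)})$.

Write $X$ for the first $L$ rows, $X_j$ for the $j$-th column of $X$, and $z=x^{L+1}$. At a *target* $h\ge2$, the model predicts $z_h$ from $(X,z_{<h})$. Throughout, $n=h-1$ and $J=\mathrm{pa}(h)$.

**Markov Chain.** Write $\pi_a=\pi(\cdot\mid a)$. We assume that all entries of $\pi$ are at least $\kappa>0$, that $\mu$ is its stationary law, and that its rows are not all equal. Put

$$\theta=\max_{a,a'}\mathrm{TV}(\pi_a,\pi_{a'})\in(0,1),\qquad I_\pi=\sum_a\mu(a)\,\mathrm{KL}(\pi_a\|\mu).$$

Then $\kappa\theta^2\le I_\pi\le2\theta^2/\kappa$ (Appendix C.1). Unless stated otherwise, constants depend only on $d$ and $\kappa$. The risk of a predictor $f$ is

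$$\mathcal R_h(f)=\mathbb E\,\mathrm{KL}\big(\pi_{z_J}\,\|\,f(X,z_{<h})\big).$$

An oracle that knows $J$ has risk $0$. The predictor $\mu$, which ignores the prompt, has risk $I_\pi$. We therefore measure risk in units of $I_\pi$.

**Goal: The Bayesian Predictor.** Let $N_{hj}=\sum_{l\le L}x_j^l(x_h^l)^\top$ be the table of pair counts, and let $\sigma$ denote softmax.

**Lemma 1.** *Let $S_{hj}=\sum_{a,y}N_{hj}(a,y)\log\pi(y\mid a)$ and $p_h=\sigma((S_{hj})_{j<h})$. The law of $J$ given $(X,z_{<h})$ is $p_h$, also after conditioning on all other parents. The law of $z_h$ given $(X,z_{<h})$ is*

$$f^{\rm BMA}(X,z_{<h})=\sum_{j<h}p_{hj}\,\pi_{z_j}.\tag{1}$$

This is Lemma 1 of Wei et al. (2026) in predictive form. It holds because the joint probability of $(\mathcal G,X,z_{<h})$ depends on $J$ only through the factor $e^{S_{hJ}}$.

### 2.2 Model Architecture

Positions $t=(l,j)$ are ordered row by row. The input is $(X,z_{<h})$ followed by a blank at $(L+1,h)$. The initial state $u_t\in\mathbb R^w$ is any function of the position and its symbol. An attention head outputs

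$$\sum_{t'\le t}\sigma\Big(\big(\mathrm{bias}(t,s)+\langle Qu_t,Ku_s\rangle\big)_{s\le t}\Big)_{t'}\,Vu_{t'} .\tag{2}$$

A positional bias may be $-\infty$, which masks that key. A fully masked head outputs zero. A layer concatenates its head outputs into $o_t$ and updates $u_t\leftarrow F_t(u_t,o_t)$. The prediction is a probability vector, read from $d$ fixed coordinates of the blank's final state.

- The network has **size** $w$ if, in each layer, the query dimensions of the heads sum to at most $w$, and so do their value dimensions.
- It has **scale** $B\ge2$ if all weights, finite biases and states have entries in $[-B,B]$, and every $F_t$ is $B$-Lipschitz in the sup norm.
- It is **attention-only** if the maps $F_t$ are linear and do not depend on $t$.

Arithmetic is exact. The notation $\tilde O,\tilde\Omega$ hides logarithms, including $\log B$.

This class contains the two-layer models of Wei et al. (2026), and masks represent their limit $\beta\to\infty$. We call their network, with value matrix $\pi$ and a linear readout, the *copying construction*. Run on any $k\le L$ demonstrations, it has size $O(k)$ and outputs (1) for those demonstrations at every target.

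## 3 What Size Does In-Context Causal Structure Learning Require?

### 3.1 Smaller Transformers Implement BMA

**Theorem 1.** *The following networks exist, with scale polynomial in $H$ and $L$. The stated identities hold on every input.*

*(a) A two-layer transformer of size $O(\min\{L,H\})$ that outputs $f^{\rm BMA}$ at every target.*

*(b) For each target $h$, a three-layer attention-only transformer with $d+4$ heads in total and size $O(d)$, whose last attention weights are $p_h$ and whose output is $f^{\rm BMA}$.*

*(c) For each integer $m\in[2\sqrt H,H]$ with $L':=L-\lceil H/m\rceil-1\ge1$, a four-layer transformer of size $O(m)$ that outputs, at every target, the predictor (1) based on the first $L'$ demonstrations.*

*Proof Sketch.* In (b), the position below $x_j^l$ collects the pair $(x_j^l,x_h^l)$. The second layer sums log-likelihoods down each column, and the third takes the softmax. In (c), the columns are cut into blocks of length $m$. There are at most $H$ pairs of blocks, so one row has enough positions to process all of them. The test row divides the weighted sum (1) in the same way. See Appendix C.2. $\square$

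> **Takeaway 1.** Exact BMA does not require the size to grow with the number of demonstrations.

### 3.2 Can Two Layers Do Better?

Both lower bounds rest on one description of what two layers can compute.

**Lemma 2 (Bottleneck).** *Fix a two-layer transformer of size $w$ and scale $B$, a target $h$, a partition $[H]=\mathcal A\sqcup\mathcal B$ of the columns, and $\tau\in(0,1)$. Put $b=Cw\log(Bw/\tau)$ for a sufficiently large absolute constant $C$. There are maps*

$$M=M(X_{\mathcal A}),\qquad U=U(z_{<h},M,X_{\mathcal B}),$$

*taking at most $e^{2dnb}$ and $e^b$ values respectively, and a probability vector $\Phi(X,U)$, such that $\|f(X,z_{<h})-\Phi(X,U)\|_\infty\le\tau$ on every input.*

The map $\Phi$ sees all of $X$ and may know the parent. However, it sees the test row only through the short message $U$, which is formed with limited knowledge of $X_{\mathcal A}$.

**Theorem 2.** *For every $\pi$ there are $\tau_\pi,c_\pi>0$ with the following property. If a two-layer transformer satisfies $\|f-f^{\rm BMA}\|_\infty\le\tau_\pi$ on all inputs at target $h$, then*

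$$w\log(Bw)\ge c_\pi\min\{L,h\}.$$

The proofs are in Appendices C.3 and C.4.

> **Takeaway 2.** Theorem 1(a) is optimal up to a logarithm among two-layer networks of polynomial scale.

### 3.3 How Many Demonstrations Does BMA Need?

**Theorem 3.** *(a) For all $h$ and $L$,*

$$\mathbb E[1-p_{hJ}]\le h\,e^{-\kappa\theta^2L/4},\qquad \mathcal R_h(f^{\rm BMA})\le\frac{2h}{\kappa^2}\,e^{-\kappa\theta^2L/4}\,I_\pi .$$

*(b) Fix $\pi$ and $\varepsilon\in(0,1)$, and let $h\to\infty$. If $L\ge(1+\varepsilon)(\log h)/I_\pi$, then $\mathbb E\,p_{hJ}\to1$. If $L\le(1-\varepsilon)(\log h)/I_\pi$, then every estimator of $J$ succeeds with probability tending to $0$.*

See Appendix C.6. For $\varepsilon\in(0,1)$ define

$$L_0=\Big\lceil\frac{4}{\kappa\theta^2}\log\frac{16H^2}{\kappa^2\varepsilon}\Big\rceil.\tag{3}$$

If $L\ge L_0$, we can apply Theorem 1(a) to $L_0$ demonstrations. This gives a two-layer network of size $O(\min\{H,\theta^{-2}\log(H/\varepsilon)\})$ with risk at most $\varepsilon I_\pi$ at every target.

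> **Takeaway 3.** Parent recovery has a sharp threshold at $(\log h)/I_\pi$ demonstrations.

### 3.4 Information-Theoretic Limit of Two Layers

A network might predict well without approximating BMA on every input. To exclude this, we bound how much a message can reveal about many tree nodes at once. The first lemma does not require any Markov relation involving $M$.

**Lemma 3.** *Let $(Y,Y')$ consist of any finite number of independent pairs with law $\mu(a)\pi(y\mid a)$. For every finite-valued random variable $M$,*

$$I(M;Y')\le\frac2\kappa\big[\theta^2I(M;Y)+I(M;Y'\mid Y)\big].$$

For a tree on $[n]$, let $\psi_j=\sum_{i\le n}4^{-\mathrm{dist}(i,j)}$ and $\mathcal S_\xi=\{j:\psi_j\le\xi\}$.

**Lemma 4.** *(a) For the random tree on $[n]$ and an independent uniform node $J$, we have $\mathbb E\psi_J\le2$.*

*(b) Suppose $\theta^2\le\kappa/64$. Fix the tree, and let $Y_1,\dots,Y_n$ be the columns of any finite number of independent rows. For every finite-valued $M$ and every $\xi>0$,*

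$$\sum_{j\in\mathcal S_\xi}I(M;Y_j)\le\frac{4\xi}{\kappa}\,\mathrm{Ent}(M).$$

**Theorem 4.** *Suppose $\theta^2\le\kappa/64$, and let $L$ be arbitrary. If a two-layer transformer has $\mathcal R_h(f)\le(1-\varepsilon)I_\pi$ for some $\varepsilon\in(0,1)$, then*

$$w\log\frac{Bw}{\varepsilon\theta}\ \ge\ c\,\varepsilon^2\,\frac{\log(1+n\theta^2)}{\theta^2}\ \ge\ c'\varepsilon^2\min\{n,\theta^{-2}\}.$$

*Proof Sketch.* The message $U$ is useful for only $O(b)$ of the $n$ candidate parents. The data from which it is formed carry only $O(\theta^2b)$ nats about the parent. This forces $\theta^2b\gtrsim\log(n/b)$. The lemmas are proved in Appendix C.5 and the theorem in Appendix C.7. $\square$

At $h=H$, this matches the upper bound following (3) up to logarithms. For $\theta^2>\kappa/64$, that upper bound is already logarithmic.

> **Takeaway 4.** At depth two, no number of demonstrations compensates for insufficient size.

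### 3.5 Depth Trades Size for Demonstrations

**Theorem 5.** *Let $\varepsilon\in(0,1)$. Each of the following is achieved at all targets simultaneously by a transformer with at most four layers and scale polynomial in $H,L,1/\varepsilon$.*

*(a) For every $L$: size $O\big(\sqrt{H\varepsilon^{-1}\log(H/\varepsilon)}\big)$ and $\mathcal R_h(f)\le\mathcal R_h(f^{\rm BMA})+\varepsilon I_\pi$.*

*(b) For every $m\in[H]$ and $L\ge(1+11H/m^2)L_0$: size $O(m)$ and $\mathcal R_h(f)\le\varepsilon I_\pi$.*

See Appendix C.8. Combining Theorems 3–5 gives a separation on the task's own distribution.

**Corollary 1.** *Let $\pi(y\mid a)=\theta\mathbf 1[y=a]+(1-\theta)/d$ with $\theta=H^{-1/2}$ and $H$ large. Four layers attain risk $0.01I_\pi$ at every target, either with size $O(\sqrt H)$ and $O(H\log H)$ demonstrations, or with size $O(1)$ and $O(H^2\log H)$ demonstrations. A two-layer network of scale polynomial in $H$ needs size $\Omega(H/\log H)$ to attain even $0.99I_\pi$ at any one target $h\ge H/2$, for every $L$.*

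> **Takeaway 5.** At depth four, additional demonstrations can replace width, down to constant size.

## 4 Unknown Kernel Extension: From Stored to Inferred Transitions

The copying construction stores $\log\pi$ in its weights. Suppose instead that, for each prompt, every position $h$ receives its own independent kernel with independent $\mathrm{Dirichlet}(\rho,\dots,\rho)$ rows. The root has a fixed law, and $\rho>0$ is a constant. The network must now infer both the tree and the transitions.

**Proposition 1.** *In this model, a two-layer transformer of size $O(H)$ outputs the exact posterior predictive law at every target. Theorem 1(c) also holds with the posterior predictive law in place of (1). Both networks have polynomial scale.*

The reason is that these constructions recover the full count tables $N_{hj}$. See Appendix C.9.

## A Notation and Related Work

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathrm{Ent}$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. A "$+$" in a count table denotes summation over that index. The collection of parents $(\mathrm{pa}(i))_{i\ne h}$ is denoted by $\mathcal G'$.

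**Related Work.** The task and the copying construction are due to Wei et al. (2026). Nichani et al. (2024) and Cheng et al. (2025) study a graph that is fixed during training. Cao et al. (2025) estimate the tables of a given Bayesian network in context. D'Angelo et al. (2025) select a single lag with three layers that score, aggregate and select. Theorem 1(b) follows their layout and adds an exact cancellation of the softmax normalizer. D'Angelo and Flammarion (2026) treat mixtures of lags, and Feder and Urbanke (2026) compare trained networks of several depths with Bayesian predictors. The tiling in Theorem 1(c) is the usual one from parallel matrix multiplication.

Simulating attention by exchanging partial softmax sums comes from Sanford et al. (2023) and Peng et al. (2024). Chen, Peng and Wu (2024) prove lower bounds for multi-layer decoders on function composition, using the fact that earlier positions retain nothing about later queries. Lemma 2 applies their observation to a partition by columns. We know of no earlier lower bound on the size of general two-layer networks for the present task.

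Strong data processing is an established tool for communication-limited inference (Braverman et al., 2016; Dagan and Shamir, 2018; Hadar et al., 2019), and Lemma 3 uses a standard tensorization argument. Lemma 4 handles the dependence among candidate parents. Each row of our data is a broadcast on a random recursive tree, as studied by Addario-Berry et al. (2022). Tan et al. (2011) give error exponents for learning a fixed tree. Theorem 3(b) adapts threshold decoding (Shannon, 1957) and the converse of Verdú and Han (1994) to dependent codewords. The Dirichlet score in Proposition 1 is classical (Cooper and Herskovits, 1992).

## B Conclusion

We determined the two-layer size requirement up to logarithms, both for implementing BMA and for attaining small risk. Additional layers reduce it polynomially, and to a constant when there are enough demonstrations or only one target.

**Limitations and Future Work.** These results concern representation and say nothing about training. Our masks are more general than the additive relative biases of Wei et al. (2026). Apart from Theorem 1(b), the new constructions use position-dependent feed-forward maps. The lower bounds allow both features. We do not know whether $\sqrt H$ in Theorem 5(a) is optimal.

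## C Definitions and Proofs

### C.1 Elementary Bounds

Pinsker's inequality states that $2\mathrm{TV}^2\le\mathrm{KL}$. If all entries of $q$ are at least $\kappa$, then conversely

$$\mathrm{KL}(p\|q)\le\chi^2(p\|q)\le\|p-q\|_2^2/\kappa\le2\,\mathrm{TV}(p,q)^2/\kappa.\tag{4}$$

Coupling two weight vectors $p,p'$ gives, for any symbols $a_j$,

$$\mathrm{TV}\Big(\sum_jp_j\pi_{a_j},\sum_jp'_j\pi_{a_j}\Big)\le\theta\,\mathrm{TV}(p,p').\tag{5}$$

If $a_*,a_*'$ attain $\theta$, the triangle inequality gives, for every distribution $q$,

$$\mathrm{TV}(\pi_{a_*},q)^2+\mathrm{TV}(\pi_{a'_*},q)^2\ge\theta^2/2.\tag{6}$$

All entries of $\mu=\mu\pi$ are at least $\kappa$. Thus (4) and (5) give $I_\pi\le2\theta^2/\kappa$, while Pinsker and (6) give $I_\pi\ge\kappa\theta^2$.

Finally, $\mathrm{KL}(\pi_a\|\pi_{a'})\le2\theta^2/\kappa\le2I_\pi/\kappa^2$. By convexity, any input-dependent weights $q$ satisfy

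$$\mathcal R_h\Big(\sum_jq_j\pi_{z_j}\Big)\le\frac{2I_\pi}{\kappa^2}\,\mathbb E[1-q_J].\tag{7}$$

### C.2 Proof of Theorem 1

A head with one unmasked key *fetches* data from that position. A head with zero logits *averages* over its unmasked keys. Different tasks use separate heads and state coordinates. The embedding supplies the constant $1$ and any positional labels.

Each feed-forward map below has a bounded number of stages. A stage applies linear maps, products, maxima, exponentials of nonpositive numbers, or logarithms and reciprocals of numbers that are at least inverse-polynomial. Softmax and log-sum-exp have this form after subtracting the maximum. Clipping every intermediate value to its range on valid inputs makes the map globally Lipschitz with a polynomial constant.

**Part (a).** If $L\le H$, use the copying construction. Otherwise, first-layer head $j$ fetches $x^l_j$ to position $(l,h)$ whenever $j<h$. In particular, the blank obtains $z_{<h}$. For $l\le L$, the feed-forward map forms the matrices $x_j^l(x_h^l)^\top$ for all $j<h$.

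In the second layer, the blank averages these over the positions $(l,h)$ with $l\le L$. It obtains $N_{hj}/L$ for every $j<h$, and its feed-forward map evaluates (1). The size is $O(Hd^2)$.

**Part (b).** The first layer has three fetching heads, each fully masked where not specified. For $l\le L$ and $j<h$, position $(l+1,j)$ puts $x^l_j$ in slot 1 and $x^l_h$ in slot 2. For $l\le L$, position $(l,h)$ puts its own symbol in slot 3.

Define

$$v_y(a)=\log\pi(y\mid a)-\frac1{d+1}\sum_{y'}\log\pi(y'\mid a).$$

Then $v_{y'}(a)+\sum_yv_y(a)=\log\pi(y'\mid a)$ for every $y'$.

The second layer has one head for each $y\in[d]$. At position $(L+1,j)$, this head attends to the positions $(l+1,j)$ with bias $0$ and to the positions $(l,h)$ with bias $\log2$, for all $l\le L$. Its content logit is $\log2$ times the difference between the $y$-th coordinates of slots 2 and 3. The two keys belonging to demonstration $l$ thus have unnormalized weights

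$$1+\mathbf 1[x_h^l=y]\qquad\text{and}\qquad2-\mathbf 1[x_h^l=y].$$

The normalizer is therefore $3L$ on every input. The value is the inner product of $v_y$ with slot 1, which vanishes at $(l,h)$. The $d$ head outputs sum to

$$\frac1{3L}\sum_l\sum_y\big(1+\mathbf 1[x^l_h=y]\big)v_y(x_j^l)=\frac{S_{hj}}{3L}.$$

In the third layer, the blank attends to $(L+1,j)$, $j<h$, with logit $3L$ times this sum and value $\pi_{z_j}$. Both are linear in the key's state. The weights are $p_h$ and the output is (1).

**Part (c).** We describe the first two layers for every $m\in[H]$, since Theorem 5 also uses them.

*Layout.* Cut $[H]$ into $g=\lceil H/m\rceil$ consecutive blocks $\mathcal I_1,\dots,\mathcal I_g$ of length $m$, the last possibly shorter. Put $L'=L-g-1$ and

$$\nu=\Big\lceil\frac{g}{\lfloor H/g\rfloor}\Big\rceil\le1+\frac{2g^2}{H}\le1+\frac{8H}{m^2}.$$

Assume $L'\ge\nu$. Targets in block $T$ use the demonstrations $\mathcal D_T=\{l\le L':l\equiv T\bmod\nu\}$.

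Each $l$ belongs to at most $\lceil g/\nu\rceil\le\lfloor H/g\rfloor$ of these sets. Hence we can give every pair $(A,T)\in[g]^2$ with $l\in\mathcal D_T$ its own *pair position* in row $l+1$. For each $h$ and each $A$ with $\min\mathcal I_A<h$, let $(L'+1+A,h)$ be the *score position* of $(h,A)$. Score positions come after all pair positions and before the test row.

*Layer 1.* Using $2m$ heads, the pair position of $(A,T)$ in row $l+1$ fetches $x^l_{\mathcal I_A}$ and $x^l_{\mathcal I_T}$.

*Layer 2.* Let $h\in\mathcal I_T$. From now on, counts are taken over $\mathcal D_T$. The score position of $(h,A)$ attends to the pair positions of $(A,T)$. One averaging head gives the marginal counts $N_{hj}(\cdot,+)$ and $N_{hj}(+,\cdot)$ for $j\in\mathcal I_A$.

For each $y$, another head has logit $(\log2)\mathbf 1[x_h^l=y]$. This is an inner product of dimension $m$: the query is the one-hot offset of $h$ in its block, and the key is $(\log2)(\mathbf 1[x_i^l=y])_{i\in\mathcal I_T}$. With value $x^l_{\mathcal I_A}$, the head returns

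$$\frac{N_{hj}(\cdot,+)+N_{hj}(\cdot,y)}{|\mathcal D_T|+N_{hj}(+,y)},\qquad j\in\mathcal I_A.$$

The feed-forward map recovers every $N_{hj}$ with $j\in\mathcal I_A$. It then computes

$$\ell_{hA}=\log\sum_{j\in\mathcal I_A,\,j<h}e^{S_{hj}},\qquad c_{hAy}=\Big(\mathbf 1[j<h]\,e^{S_{hj}-\ell_{hA}}\,\pi(y\mid a)\Big)_{j\in\mathcal I_A,\,a\in[d]}.$$

Put $r_{hA}(y)=\langle c_{hAy},z_{\mathcal I_A}\rangle$, which involves only $z_{<h}$. The BMA predictor based on $\mathcal D_T$ is

$$\sum_A\sigma(\ell_{h\cdot})_A\,r_{hA}.\tag{8}$$

Now assume $m\ge2\sqrt H$. Then $g\le\sqrt H\le m$, so $\nu=1$ and $\mathcal D_T=[L']$. It remains to evaluate (8).

*Reading several inner products.* Suppose a position holds a vector $q$ of dimension $O(m)$. Suppose also that at most $m$ earlier positions, with distinct labels $i\in[m]$, hold vectors $k_i$ with $|\langle q,k_i\rangle|\le\Lambda$ for a polynomial bound $\Lambda$.

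Attend to these positions with logits $\langle q,k_i\rangle/\Lambda$ and values $e_i$. Attend also to position $(1,1)$, which has no other role, with zero key and value $e_0$. The output $o$ satisfies

$$\langle q,k_i\rangle=\Lambda\log(o_i/o_0),$$

and these coordinates of $o$ are at least $e^{-2}/(m+1)$. Thus one head of dimension $O(m)$ and a feed-forward map read all the inner products.

*Layer 3.* For $A\le T-2$, let the *relay* of $(A,T)$ be the $A$-th position of block $T-1$ in the test row. It exists because $g\le m$. It lies after block $A$ and before block $T$.

The relay fetches $z_{\mathcal I_A}$ in layer 1. In layer 3 it uses $d+1$ heads of the kind just described to read $r_{hA}$ and $\ell_{hA}$ for all $h\in\mathcal I_T$. The keys are the score positions of $(h,A)$, labelled by the offset of $h$.

The blank at $h\in\mathcal I_T$ handles $A\in\{T-1,T\}$ itself, whenever these terms occur in (8). It fetches the at most $2m$ relevant test symbols in layer 1 and the states of the corresponding score positions in layer 3.

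*Layer 4.* Using its one-hot offset as query, the blank reads $\ell_{hA}$ and $r_{hA}$ from all relays of $(A,T)$, labelled by $A$. Its feed-forward map evaluates (8). Every layer has size $O(m)$. $\square$

### C.3 Proof of Lemma 2

All finite logits and all values are bounded by $(Bw)^{O(1)}$. For a head, a query and a nonempty set $P$ of unmasked keys, define the *summary* $(\ell_P,o_P)$. Here $\ell_P$ is the logarithm of the mean exponentiated logit over $P$, and $o_P$ is the attention output restricted to $P$. The summaries of all heads in a layer consist of at most $2w$ numbers, each bounded by $(Bw)^{O(1)}$.

If the unmasked keys are partitioned into sets $P$, the head's output is the average of the $o_P$ with weights proportional to $|P|e^{\ell_P}$. Empty parts are omitted. The numbers $|P|$ do not depend on the input.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension. Consequently, forming a summary from bounded states, merging summaries, and applying $F_t$ each amplify sup-norm errors by at most $(Bw)^{O(1)}$. This factor does not depend on the length of the prompt.

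We round to a grid of spacing $\zeta$. The test row has at most $dn+1\le2dn$ possible first-layer queries: one for each position and symbol, and one for the blank. Let $M$ list, for each of these queries, the rounded first-layer summaries of the demonstration positions in columns $\mathcal A$.

From $(z_{<h},M,X_{\mathcal B})$ we can compute every first-layer state of the test row with error $(Bw)^{O(1)}\zeta$. From these approximate states, compute and round:

- the first-layer state of the blank;
- the second-layer summaries of the test row, including the blank, for the blank's query.

Let $U$ consist of these at most $3w$ numbers.

By causality, $X$ determines the first-layer states of all demonstration positions. From $(X,U)$ we can therefore approximate their second-layer summaries, merge them with those in $U$, and apply the last feed-forward map. The total error is $(Bw)^{O(1)}\zeta$.

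Choose $\zeta=\tau(Bw)^{-C'}$ with $C'$ large enough that all these errors are at most $\tau/2$. Let $\Phi$ be a probability vector nearest to the result in sup norm. Since $f$ is a probability vector, $\|f-\Phi\|_\infty\le\tau$. Each rounded number has $(Bw/\tau)^{O(1)}$ possible values, which gives the bounds on the ranges of $M$ and $U$. $\square$

### C.4 Proof of Theorem 2

Choose $a,a'$ with $\pi_a\ne\pi_{a'}$. Choose $y_1,y_0$ with $\Delta:=\pi(y_1\mid a)-\pi(y_1\mid a')>0$ and $\pi(y_0\mid a)<\pi(y_0\mid a')$. Put

$$r=\frac{\pi(y_1\mid a)\,\pi(y_0\mid a')}{\pi(y_0\mid a)\,\pi(y_1\mid a')}>1,\qquad\tau_\pi=\frac{\Delta(r-1)}{40r}.$$

Since $w\log(Bw)\ge\log2$, we may assume that $n$ and $L$ exceed a large constant. Apply Lemma 2 with $\mathcal A=[n]$ and $\tau=\tau_\pi$. Let $k=\lfloor L/2\rfloor$. It suffices to derive a contradiction from

$$b<\min\{k/(40d),\,n/20\}.$$

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{a,a'\}^n$. Choose a code greedily, and keep the words with the most common number of $a$'s. This gives a code $\mathcal C$ with minimum distance at least $n/4$, constant weight, and size at least $e^{n/8}/(n+1)\ge e^{n/10}$.

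For $(c_1,\dots,c_k)\in\mathcal C^k$, define $X_{\mathcal A}$ as follows. Row $2i-1$ is $c_i$, and row $2i$ is $c_i$ with $a$ and $a'$ exchanged. If $L$ is odd, the last row is constant. All columns of $X_{\mathcal A}$ then have the same symbol counts.

Some value of $M$ is shared by a family $\mathcal F$ of at least $e^{kn/10-2dnb}$ tuples. The size of $\mathcal F$ is at most the product of the sizes of its coordinate projections. Hence some projection $\mathcal F_i$ satisfies

$$|\mathcal F_i|\ge e^{n/10-2dnb/k}>e^{n/20}>e^b.$$

Fix $X_{\mathcal B}$ so that column $h$ equals $y_1$ in row $2i-1$ and $y_0$ in all other rows. By the pigeonhole principle, two distinct words $c,c'\in\mathcal F_i$ give the same $U$ when used as $z_{<h}$. Choose a tuple in $\mathcal F$ with $c_i=c$, and let $X$ be the resulting demonstrations. Then $\Phi$ agrees on $(X,c)$ and $(X,c')$, so

$$\|f^{\rm BMA}(X,c)-f^{\rm BMA}(X,c')\|_\infty\le4\tau_\pi.\tag{9}$$

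Because the columns have equal symbol counts, the posterior weight of $j$ is $r/Z$ where $c$ has symbol $a$ and $1/Z$ elsewhere, with $Z\le rn$. Passing from $c$ to $c'$ changes $s\ge n/8$ symbols from $a$ to $a'$, and equally many in the other direction. The BMA probability of $y_1$ therefore falls by

$$\frac{\Delta s(r-1)}{Z}\ge\frac{\Delta(r-1)}{8r}=5\tau_\pi.$$

This contradicts (9). $\square$

### C.5 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* First consider one pair. Let $Q$ be its conditional law given a value of $M$, with marginals $q$ and $q'$. Write $q\otimes\pi$ for the law $q(a)\pi(y\mid a)$. By (5),

$$\mathrm{TV}(q',\mu)\le\mathrm{TV}(Q,q\otimes\pi)+\theta\,\mathrm{TV}(q,\mu).$$

Squaring, and using (4) and Pinsker, gives

$$\mathrm{KL}(q'\|\mu)\le\frac2\kappa\big[\mathrm{KL}(Q\|q\otimes\pi)+\theta^2\mathrm{KL}(q\|\mu)\big].$$

Averaging over $M$ proves the lemma for one pair.

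For several pairs $(Y^l,Y'^l)$, put $W_l=(M,Y^{<l},Y'^{<l})$ and

$$s=\sum_lI(W_l;Y^l),\qquad t=\sum_lI(W_l;Y'^l\mid Y^l).$$

Independence of the pairs and the chain rule give

$$s+t=I(M;Y,Y'),\qquad s\ge I(M;Y),\qquad I(M;Y')\le\sum_lI(W_l;Y'^l).$$

The one-pair case bounds the last sum by $(2/\kappa)(\theta^2s+t)$. Finally,

$$\theta^2s+t=I(M;Y,Y')-(1-\theta^2)s\le\theta^2I(M;Y)+I(M;Y'\mid Y).\qquad\square$$

*Proof of Lemma 4.* (a) Let $\Psi_n=\sum_{i,j\le n}4^{-\mathrm{dist}(i,j)}$, so $\Psi_1=1$. Attaching a new node to a uniform parent gives

$$\mathbb E\Psi_{n+1}=\Big(1+\frac1{2n}\Big)\mathbb E\Psi_n+1.$$

By induction $\mathbb E\Psi_n\le2n$, and $\mathbb E\psi_J=\mathbb E\Psi_n/n$.

(b) Put $D_1=I(M;Y_1)$ and $D_i=I(M;Y_i\mid Y_{\mathrm{pa}(i)})$ for $i>1$. The Markov property gives

$$D_i\le I(M,Y_{<i};Y_i\mid Y_{\mathrm{pa}(i)})=I(M;Y_i\mid Y_{<i}).$$

Hence $\sum_iD_i\le\mathrm{Ent}(M)$.

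Let $\alpha=2\theta^2/\kappa\le1/32$. Iterating Lemma 3 along the path from $j$ to the root gives

$$I(M;Y_j)\le\frac2\kappa\sum_{k\ge0}\alpha^kD_{\mathrm{pa}^k(j)},$$

where the sum stops at the root.

Fix $i$ and $k$, and consider the set $\{j\in\mathcal S_\xi:\mathrm{pa}^k(j)=i\}$. If it contains a node $j$, then all its members are within distance $2k$ of $j$. Its size is therefore at most $16^k\psi_j\le16^k\xi$. Summing over $j\in\mathcal S_\xi$ gives

$$\sum_{j\in\mathcal S_\xi}I(M;Y_j)\le\frac{2\xi}\kappa\sum_{k\ge0}(16\alpha)^k\sum_iD_i\le\frac{4\xi}\kappa\,\mathrm{Ent}(M).\qquad\square$$

### C.6 Proof of Theorem 3

**Part (a).** Fix the tree and $j\in[n]\setminus\{J\}$. For any two distributions, $\sum_y\sqrt{p(y)q(y)}\le1-\mathrm{TV}(p,q)^2/2$. Given the earlier of $x_j$ and $x_J$, the later takes each value with probability at least $\kappa$. By (6),

$$\mathbb E\,\mathrm{TV}(\pi_{x_j},\pi_{x_J})^2\ge\kappa\theta^2/2.$$

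Since $p_{hj}\le\min\{1,e^{S_{hj}-S_{hJ}}\}\le e^{(S_{hj}-S_{hJ})/2}$, independence of the rows gives

$$\mathbb E\,p_{hj}\le\Big(\mathbb E\sum_y\sqrt{\pi(y\mid x_j)\pi(y\mid x_J)}\Big)^L\le e^{-\kappa\theta^2L/4}.\tag{10}$$

Sum over $j$, average over the tree, and apply (7).

**Part (b).** Put $\lambda_j=\prod_{l\le L}\pi(x_h^l\mid x_j^l)/\mu(x^l_h)$, so that $p_{hj}\propto\lambda_j$. For every tree, $\log\lambda_J$ is a sum of $L$ independent bounded variables with mean $I_\pi$, and its law does not depend on the tree.

For the positive statement, choose $\delta>0$ with $(1+\varepsilon)(I_\pi-2\delta)>I_\pi$. Then choose $k$ with $\theta^{k/2}/\kappa\le\delta$.

Suppose $\mathrm{dist}(j,J)>k$. Given the symbol at their lowest common ancestor, $x_j$ and $x_h$ are independent. One of them lies at least $k/2$ steps below that ancestor, so by (5) its conditional law is within $\theta^{k/2}$ of $\mu$ in total variation. Their joint law is thus within $\theta^{k/2}$ of $\mu\otimes\mu$.

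The function $\pi(y\mid a)/\mu(y)$ takes values in $[0,1/\kappa]$ and has mean $1$ under $\mu\otimes\mu$. Hence $\mathbb E[\lambda_j\mid\mathcal G]\le e^{\delta L}$ for these distant nodes.

By Lemma 4(a), the expected number of nodes within distance $k$ of $J$ is at most $2\cdot4^k$. Use (10) for those nodes and $p_{hj}\le\lambda_j/\lambda_J$ for the rest. This gives

$$\mathbb E[1-p_{hJ}]\le2\cdot4^ke^{-\kappa\theta^2L/4}+\mathbb P\big(\lambda_J<e^{L(I_\pi-\delta)}\big)+n\,e^{-L(I_\pi-2\delta)}\longrightarrow0.$$

For the converse, condition on $\mathcal G'$ and on $z_{<h}$. Given $\mathcal G'$, the latter is independent of $(J,X)$. Let $Q_0$ be the law of $X$ when each $x_h^l$ is drawn from $\mu$ independently of the earlier symbols. Given $J=j$, the density of $X$ with respect to $Q_0$ is $\lambda_j$. For any estimator $\hat J$ and any $t>0$,

$$\mathbb P(\hat J=J)\le\mathbb P(\lambda_J>t)+\frac tn\sum_jQ_0(\hat J=j)\le\mathbb P(\lambda_J>t)+\frac tn.$$

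Take $t=h^{1-\varepsilon/2}$. The variable $\log\lambda_J$ has mean at most $(1-\varepsilon)\log h$ and variance $O_\pi(\log h)$. By Chebyshev's inequality, both terms tend to zero. $\square$

### C.7 Proof of Theorem 4

Condition on $\mathcal G'$. Then $J$ remains uniform on $[n]$. Let $\mathcal B$ consist of $h$ and its descendants, a set determined by $\mathcal G'$. Its complement $\mathcal A$ contains $[n]$.

Apply Lemma 2 with $\tau=\varepsilon I_\pi/(4d)$. The resulting maps may depend on $\mathcal G'$, but $b=O(w\log(Bw/(\varepsilon\theta)))$ does not. Write $W=(M,X_{\mathcal B})$. For a fixed value $v$ of $W$, define

$$\gamma(v,j)=\frac{I\big(U(z_{<h},v);z_h\mid J=j\big)}{I_\pi}.$$

Data processing gives $0\le\gamma\le1$. Put $\xi=8/\varepsilon$, $\mathcal S=\mathcal S_\xi\subseteq[n]$ and $\alpha=2\theta^2/\kappa$.

*Step 1: small risk forces $\gamma$ to be large.* The vector $\tilde\Phi=(\Phi+\tau\mathbf 1)/(1+d\tau)$ is a distribution, and $f\le(1+d\tau)\tilde\Phi$ coordinatewise. Given the whole tree, $z$ is independent of $X$. Cross-entropy is at least conditional entropy, so

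$$\mathbb E[-\log f(z_h)\mid\mathcal G',J,X]\ge\mathrm{Ent}(\mu)-I_\pi\gamma(W,J)-d\tau.$$

The oracle's expected log loss is $\mathrm{Ent}(\mu)-I_\pi$. Averaging over everything, including $\mathcal G'$, gives

$$\mathcal R_h(f)\ge I_\pi\big(1-\mathbb E\gamma(W,J)-\varepsilon/4\big).$$

Thus $\mathbb E\gamma(W,J)\ge3\varepsilon/4$. By Lemma 4(a) and Markov's inequality, $\mathbb P(J\notin\mathcal S)\le\varepsilon/4$. Therefore

$$\mathbb E\big[\gamma(W,J)\mathbf 1[J\in\mathcal S]\big]\ge\varepsilon/2.\tag{11}$$

*Step 2: $U$ serves few candidates.* Fix $\mathcal G'$ and $v$. Given $J=j$ and $z_j$, the symbol $z_h$ is independent of $U(z_{<h},v)$. Lemma 3 and Lemma 4(b), applied to one row, give

$$\sum_{j\in\mathcal S}\gamma(v,j)\le\frac\alpha{I_\pi}\sum_{j\in\mathcal S}I\big(U(z_{<h},v);z_j\big)\le\frac{8\xi b}{\kappa^3}.\tag{12}$$

*Step 3: $W$ says little about the parent.* Still fixing $\mathcal G'$, let $P_j$ be the law of $W$ given $J=j$. The law of $X_{\mathcal A}$ does not depend on $j$. By stationarity, neither does the law of $X_{\mathcal B}$. Let $Q$ be the product of the laws of $M$ and $X_{\mathcal B}$.

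Given $J=j$, we have the Markov chain $M-X_j-X_h-X_{\mathcal B}$. By Lemma 3,

$$\mathrm{KL}(P_j\|Q)=I(M;X_h\mid J=j)\le\alpha\,I(M;X_j).$$

Lemma 4(b), applied to $L$ rows, and the bound $\mathrm{Ent}(M)\le2dnb$ now give

$$\frac1n\sum_{j\in\mathcal S}\mathrm{KL}(P_j\|Q)\le\frac{16d\,\xi\,\theta^2b}{\kappa^2}.\tag{13}$$

*Step 4: change of measure.* Let $\eta=\log(1+n\theta^2)$. Convexity gives $e^{\eta\gamma}\le1+n\theta^2\gamma$ for $\gamma\in[0,1]$. The Donsker–Varadhan inequality, $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$, yields

$$\eta\,\mathbb E_{P_j}\gamma(W,j)\le\mathrm{KL}(P_j\|Q)+n\theta^2\,\mathbb E_Q\gamma(W,j).$$

Sum over $j\in\mathcal S$, divide by $n$, and apply (12) and (13). Averaging over $\mathcal G'$ and using (11), we obtain

$$\frac{\eta\varepsilon}2\le\Big(\frac{16d}{\kappa^2}+\frac8{\kappa^3}\Big)\xi\,\theta^2b.$$

Since $\xi=8/\varepsilon$, this gives $b\ge c\,\varepsilon^2\eta/\theta^2$, which is the first inequality. The second follows from $\log(1+x)\ge(\log2)\min\{x,1\}$. $\square$

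### C.8 Proof of Theorem 5

**Part (a).** Put $m=\lceil2\sqrt{H\varepsilon^{-1}\log(H/\varepsilon)}\rceil$. If $m\ge H$, use Theorem 1(a). Otherwise put $k=\lceil H/m\rceil+1$, so that $k\le3H/m\le m$.

Suppose first that $L\le k$ or $k\theta^2>\kappa\varepsilon$. In the second case,

$$L_0=O\big(k\varepsilon^{-1}\log(H/\varepsilon)\big)=O(m).$$

In either case, the copying construction on $\min\{L,L_0\}$ demonstrations has size $O(m)$. It either equals $f^{\rm BMA}$ or, by Theorem 3(a), has risk at most $\varepsilon I_\pi$.

In the remaining case, use Theorem 1(c). Let $p'_h$ and $f'$ be the posterior and predictor based on the first $L-k$ demonstrations. Since $f^{\rm BMA}$ is the conditional law of $z_h$, (4), (5) and Pinsker give

$$\mathcal R_h(f')-\mathcal R_h(f^{\rm BMA})=\mathbb E\,\mathrm{KL}(f^{\rm BMA}\|f')\le\frac{\theta^2}\kappa\,\mathbb E\,\mathrm{KL}(p_h\|p'_h).$$

By Lemma 1, the last expectation is the mutual information between $J$ and the last $k$ demonstrations, given $\mathcal G'$ and the earlier demonstrations. Mutual information is at most the mean divergence from any fixed reference law. Taking the law $Q_0$ of Appendix C.6 on these $k$ rows bounds it by $kI_\pi$. The excess risk is therefore at most $k\theta^2I_\pi/\kappa\le\varepsilon I_\pi$.

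**Part (b).** If $m>L_0$, use the copying construction on $L_0$ demonstrations. Otherwise use the first two layers from the proof of Theorem 1(c). We have

$$\nu\le1+8H/m^2,\qquad g+1\le3H/m\le3HL_0/m^2.$$

Hence $L'\ge\nu L_0$, and every $\mathcal D_T$ has at least $L_0$ elements. Let $p_h$ now denote the posterior based on $\mathcal D_T$.

The score position of $(h,A)$ computes $\ell_{hA}$ and the local mean $\sum_{j\in\mathcal I_A,\,j<h}j\,e^{S_{hj}-\ell_{hA}}$. In layer 3, the blank attends to its score positions, using the former as logit and the latter as value. It obtains $\bar J=\sum_jj\,p_{hj}$.

In layer 4, the blank attends to $(L+1,j)$, $j<h$, with value $\pi_{z_j}$ and logit

$$\beta(2j\bar J-j^2),\qquad\beta=2\log\frac{4H}{\kappa^2\varepsilon}.$$

If $1-p_{hJ}\le1/(4H)$, then $|\bar J-J|\le1/4$. The logit of $J$ then exceeds all others by at least $\beta/2$. The total weight away from $J$ is at most $He^{-\beta/2}=\kappa^2\varepsilon/4$.

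By Markov's inequality, Theorem 3(a) and (3), the complementary event has probability at most $4H^2e^{-\kappa\theta^2L_0/4}\le\kappa^2\varepsilon/4$. The expected weight away from $J$ is thus at most $\kappa^2\varepsilon/2$. Now (7) gives $\mathcal R_h(f)\le\varepsilon I_\pi$. $\square$

### C.9 Proof of Proposition 1

The prior and the likelihood both factor over positions. Integrating out the kernel of position $h$ shows that the posterior of $J$ is $p_h=\sigma((S_{hj})_{j<h})$, where now

$$S_{hj}=\sum_a\Big[\sum_y\log\Gamma\big(N_{hj}(a,y)+\rho\big)-\log\Gamma\big(N_{hj}(a,+)+d\rho\big)\Big].$$

The posterior predictive law is $\sum_jp_{hj}\hat\pi_{hj}(\cdot\mid z_j)$, with

$$\hat\pi_{hj}(y\mid a)=\frac{N_{hj}(a,y)+\rho}{N_{hj}(a,+)+d\rho}.$$

The size-$O(H)$ network of Theorem 1(a) and the network of Theorem 1(c) both recover $N_{hj}$ before they use the kernel. Substitute the new $S_{hj}$ and $\hat\pi_{hj}$ in their second feed-forward maps. These functions have polynomial magnitude and Lipschitz constant on $[0,L]^{d\times d}$, so the bounds on size and scale still hold. $\square$
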